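# Sample Size for Sensor Fusion with Dependent Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the sample size needed to fuse $N$ sensors with values in $[0,1]$ when the regression function is $k$-Lipschitz in the maximum norm and the sensor distribution is unknown. Suppose the sensor density is at most $e^D$, where $1\le D\le N$, and put $r=kD/\sqrt\epsilon$. For small excess error $\epsilon$ and fixed confidence, the optimal sample size is $\epsilon^{-1}(\Theta(r/N))^N$ if $N\le r$. If $N>r$, it is $\epsilon^{-1}\log N$ times a factor between $e^{\Omega(r)}$ and $e^{O(r\log r)}$. If only the relative entropy from the uniform law is bounded by $D$, the same holds with $r=k\min\{D/\epsilon,\sqrt{DN/\epsilon}\}$. For sensors whose individual densities are bounded below and vary regularly with the input, we obtain similar bounds in terms of the total correlation of the sensor errors. The estimators are finite searches and are not claimed to be efficient.

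**Subject Terms:** Sensor fusion, sample complexity, dependent errors, metric entropy, least squares.

## 1 Introduction

Learning a fusion rule from examples avoids the need to model the dependence among sensors. The usual price is a sample size exponential in the number of sensors. We show that this price is governed by the amount of dependence, and we determine it up to a logarithmic factor in the exponent.

An input $X\in[0,1]$ produces sensor outputs $Y=(Y^{(1)},\dots,Y^{(N)})\in Q=[0,1]^N$. The error of a fusion rule $f$ is
$$I(f)=E[X-f(Y)]^2. \tag{1.1}$$
It is minimized by $g(y)=E[X\mid Y=y]$, and $I(f)-I(g)=E[f(Y)-g(Y)]^2$. From $n$ independent copies of $(X,Y)$ we seek $\hat f$ with
$$P[I(\hat f)-I(g)>\epsilon]\le\delta. \tag{1.2}$$

Rao [14, Theorem 3.1] gives such a guarantee for the Nadaraya-Watson estimator with Haar kernels. He assumes that $g$ and the density $p$ of $Y$ are $k$-Lipschitz in the maximum norm, and that $p>\mu>0$. His sample size is of order at least $(k/\epsilon)^N$. Exponential growth is unavoidable for that estimator. Take $Y$ uniform, $g(y)=y_1$ and $n\le2^{N-1}$. Every nontrivial Haar partition leaves half of $Q$ in empty cells, where the estimate is zero. Hence the excess error is at least $1/24$ at every resolution.

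We drop both conditions on $p$ and bound only a moment of $\ln_+p(Y)$, where $\ln_+=\max(\ln,0)$. Theorem 3.1 gives upper and lower bounds on the sample size for every $N$, with absolute constants. They have the same form when $N$ is at most the index $r$ of that theorem. For larger $N$, a logarithmic factor remains in the exponent. Under Rao's hypotheses, with $k,\epsilon,\delta$ fixed, the optimal sample size is logarithmic in $N$ (Corollary 3.1). Theorem 4.1 replaces the uniform reference law by the product of the unknown sensor densities, under regularity conditions on those densities.

We now discuss earlier work. For fixed $N$, the optimal rate $n^{-2/(N+2)}$ is due to Stone [15]. Partitioning estimates attain it for every law of $Y$ [7], which gives a sample size of order $\epsilon^{-1}(Ck/\sqrt\epsilon)^N$. This is the case $D=N$ of our theorem.

The closest structural result is due to Austin [1], following Friedgut [6]. Under Lebesgue measure, a function that is Lipschitz in the maximum norm is close to a function of boundedly many coordinates. This already implies a logarithmic dependence on $N$ for a bounded density and fixed accuracy. It does not give the dependence on $\epsilon$ or $D$ found here. Logarithmic sample sizes are also known for bounded low-degree polynomials on the discrete cube [4, 5]. Bizeul and Klartag [2] treat Euclidean Lipschitz functions under log-concave laws. To our knowledge, no earlier bound quantifies the effect of an arbitrary unknown dependence.

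The main new step is a single partition of the Lipschitz class that serves every law of $Y$ at once (Lemma 2.5). Several ingredients are borrowed:

- Lemma 2.2 adapts the weighted random-splitting argument of Pellegrino and Teixeira [13] and Ivanisvili [8]. Kelman et al. [9] obtained a comparable sparsity bound for Boolean functions.
- Lemma 2.4 uses uniform convexity, in the spirit of the entropy duality of Bourgain et al. [3].
- The lower bound uses address functions, a standard device on the discrete cube.

Section 2 establishes the cover sizes. Section 3 proves the main theorem. Section 4 treats unknown sensor densities.

## 2 Preliminaries

Throughout, $k\ge1$, and $\mathcal F_k$ is the set of $f:Q\to[0,1]$ with $|f(y)-f(z)|\le k\max_i|y_i-z_i|$. Such functions satisfy $|\nabla f|_1=\sum_i|\partial_if|\le k$ almost everywhere. Norms $\|\cdot\|_q$ and inner products on $Q$ refer to Lebesgue measure. The letters $c,C$ denote positive absolute constants that may change from line to line. Put
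$$\Gamma(t)=\left[(1+t/N)^N-1\right]\ln(2N),\qquad \Lambda(t)=1+\ln_+\min\{t,N/t\}.$$

The function $\Gamma$ is convex and vanishes at zero. It is therefore superadditive, and $A\Gamma(t)\le\Gamma(At)$ for $A\ge1$. We also have
$$\max\{t,(t/N)^N\}\ln(2N)\le\Gamma(t)\le e^t\ln(2N),$$
$$A^s\Gamma(t)\le\Gamma(A(s+t))\qquad(A\ge1,\ 0\le s\le N). \tag{2.1}$$
Inequality (2.1) follows from $A^{s/N}\le1+(A-1)s/N$. Finally, $\Lambda(\lambda t)\le\Lambda(t)+|\ln\lambda|$, and $t\Lambda(t)\le N$ for $1\le t\le N$.

**Lemma 2.1** *Let $\hat f$ minimize the empirical square error over a fixed finite set $\mathcal G$ of $[0,1]$-valued functions. With probability at least $1-\delta$,*
$$I(\hat f)-I(g)\le\tfrac43\min_{f\in\mathcal G}[I(f)-I(g)]+C\ln(2|\mathcal G|/\delta)/n.$$

**Proof:** The variable $Z_f=(X-f(Y))^2-(X-g(Y))^2$ satisfies $|Z_f|\le1$ and $EZ_f^2\le4EZ_f$. By Bernstein's inequality, with probability at least $1-\delta$, every sample mean of a $Z_f$ is within $EZ_f/7+C\ln(2|\mathcal G|/\delta)/n$ of $EZ_f$. Now compare $\hat f$ with the best $f$. □

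For $u:\{0,1\}^M\to\mathbb R$, let $\hat u(S)=E[u(x)\prod_{e\in S}(-1)^{x_e}]$ be its Walsh coefficients. Let $u^e$ denote $u$ with bit $e$ flipped. Bonami's inequality [12] states that
$$\sum_S(p-1)^{|S|}\hat u(S)^2\le(E|u|^p)^{2/p}\qquad(1\le p\le2).$$
Define $1/p_d=1/2+1/(6d)$ and
$$\|u\|_{(d)}=\Big(\sum_{|S|=d}|\hat u(S)|^{p_d}\Big)^{1/p_d},\qquad J(u)=\sum_eE\big|\,u|u|-u^e|u^e|\,\big|.$$
We will use the elementary inequality
$$(s-t)^2\le2\big|\,s|s|-t|t|\,\big|\qquad(s,t\in\mathbb R). \tag{2.2}$$

**Lemma 2.2** *We have $\Phi(u):=\sum_{d\ge1}d^{-17}\|u\|_{(d)}^2\le38J(u)$.*

**Proof:** Let $\kappa$ be the best constant for functions of at most $M$ bits. It is finite, since $\Phi(u)\le C_M\operatorname{Var}u\le C_M'J(u)$ by Poincaré's inequality and (2.2).

*First level.* Write $u=v+w$, where $v$ is $u$ clipped to $[-s,s]$. Then $\sum_e\hat v(\{e\})^2\le s^2$. Also $|w-w^e|\le|\,u|u|-u^e|u^e|\,|/(2s)$, so $\sum_e|\hat w(\{e\})|\le J(u)/(4s)$. Hence the $l$ largest numbers $|\hat u(\{e\})|$ sum to at most $s\sqrt l+J(u)/(4s)$. Optimizing over $s$ shows that the $l$-th largest is at most $\sqrt{J(u)}\,l^{-3/4}$. Since $p_1=3/2$, we obtain $\|u\|_{(1)}^2\le19J(u)$.

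*Higher levels.* Split the bits into $A$ and $A'$ by fair coins. Call $(s,t)$ balanced if $s,t\ge1$ and $s/3\le t\le3s$. A set of size $d\ge2$ splits into balanced sizes with probability at least $1/2$. This follows from Chebyshev's inequality for $d\ge8$ and by inspection for smaller $d$.

Let $B_{st}$ be the matrix with entries $\hat u(S\cup T)$, where $S\subset A$, $T\subset A'$, $|S|=s$ and $|T|=t$. Jensen's and Hölder's inequalities, with $2^{2/p_d}d^{2/p_d-1}\le8$, give
$$\|u\|_{(d)}^2\le8E_A\sum_{\substack{s+t=d\\ \text{balanced}}}\|B_{st}\|_{p_d}^2,$$
where the matrix norm is entrywise.

Let $\rho_{st}$ be the $\ell_{p_s}$ norm of the Euclidean row lengths of $B_{st}$. Let $\rho'_{st}$ be the $\ell_{p_t}$ norm of its Euclidean column lengths. Hölder's inequality for mixed norms, followed by Minkowski's inequality, gives
$$\|B_{st}\|_{p_d}^2\le\rho_{st}^{2s/d}(\rho'_{st})^{2t/d}\le\rho_{st}^2+(\rho'_{st})^2.$$

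Let $u_z$ be the restriction of $u$ with the bits of $A'$ fixed to $z$. The function $z\mapsto\hat u_z(S)$ has Walsh coefficients $\hat u(S\cup T)$. Moreover, $(p_s-1)^{-3s}=\big(\frac{3s+1}{3s-1}\big)^{3s}\le8$. The inequalities of Minkowski, Bonami and Jensen, in that order, yield
$$\sum_{t\le3s}\rho_{st}^2\le8\Big(\sum_{|S|=s}E_z|\hat u_z(S)|^{p_s}\Big)^{2/p_s}\le8E_z\|u_z\|_{(s)}^2.$$
The same holds for columns, with the restrictions $u_{z'}$ that fix the bits of $A$.

Balanced pairs satisfy $s,t\le3d/4$, and $E_zJ(u_z)+E_{z'}J(u_{z'})=J(u)$. Therefore
$$\Phi(u)\le19J(u)+64(3/4)^{17}\kappa J(u)\le(19+\kappa/2)J(u).$$
Thus $\kappa\le38$. □

**Lemma 2.3** *For $K\ge1$, let $\mathcal S_K$ be the set of Lipschitz functions $\phi$ on $Q$ with $\|\phi\|_2=1$ and $\int|\nabla(\phi|\phi|)|_1\le K$. Then $\mathcal S_K$ is covered by at most $\exp\Gamma(CK\Lambda(K))$ balls of $L_2$ radius $1/6$ with centers in $\mathcal S_K$.*

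**Proof:** It suffices to cover with radius $1/12$ and arbitrary centers. Expand $\phi$ in the Walsh functions of the binary digits, writing $e=(i,j)$ for digit $j$ of $y_i$. Put $K_i=\int|\partial_i(\phi|\phi|)|$. Flipping $e$ moves $y_i$ within a dyadic interval of length $2^{1-j}$, so
$$\int\big|\,\phi|\phi|-\phi^e|\phi^e|\,\big|\le2^{1-j}K_i. \tag{2.3}$$
By (2.2) and Parseval's identity, $\sum_{S\ni e}\hat\phi(S)^2\le2^{-j}K_i$.

Let $j_i(S)$ be the largest $j$ with $(i,j)\in S$, or zero if there is none. For an integer $m\ge0$, put $H_m(S)=\sum_i(j_i(S)-m)_+$. Then
$$\sum_SH_m(S)\hat\phi(S)^2\le\sum_iK_i\sum_{j>m}(j-m)2^{-j}\le2^{1-m}K.$$
Set $R=\lceil36^2\,2^{1-m}K\rceil$. Deleting all terms with $H_m(S)>R$ changes $\phi$ by at most $1/36$ in $L_2$. For $0<z\le1/4$, the number of remaining terms is at most
$$z^{-R}\sum_Sz^{H_m(S)}=z^{-R}2^{mN}\Big(1+\frac z{1-2z}\Big)^N\le z^{-R}2^{mN}e^{2zN}. \tag{2.4}$$
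The Euclidean unit ball of dimension $d$ has a $1/36$-cover of size $e^{Cd}$. We distinguish three cases.

*Case $K\ge N$.* Choose $m$ with $2^m\le K/N<2^{m+1}$, and take $z=1/4$. Then $R\le CN$, and (2.4) is at most $(CK/N)^N$. This suffices.

*Case $\sqrt N\le K<N$.* Take $m=0$ and $z=K/(4N)$. Then (2.4) is at most $e^{CK\Lambda(K)}$, and (2.1) applies.

*Case $K<\sqrt N$.* Take $m=0$, so that $K\le R\le CK$. Every remaining set has at most $R$ elements and uses only the first $R$ digits of each coordinate. Apply Lemma 2.2 to these $NR$ digits with all later digits fixed, and average over the later digits. By (2.3) and convexity of norms, the level-$d$ coefficients of $\phi$ on these digits have squared $\ell_{p_d}$ norm at most $76d^{17}K$.

Removing the $l$ largest entries of a vector $b$ leaves Euclidean norm at most $l^{1/2-1/p}\|b\|_p$ when $p\le2$. Keep the constant term and the $l$ largest coefficients at each level $d\le R$. The further squared error is at most $76R^{19}l^{-1/(3R)}$. This is below $36^{-2}$ for some $l\le e^{CK(1+\ln K)}$.

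There are at most $(NR+1)^{R(Rl+1)}$ choices of the retained sets. Each choice spans a space of dimension at most $Rl+1$. The logarithm of the cover size is thus at most $e^{CK\Lambda(K)}\ln(2N)$, and (2.1) applies again. □

The next lemma converts this cover of fixed radius into covers of arbitrary radius in every $L_q$.

**Lemma 2.4** *Let $q\ge2$, $0<a\le1$ and $K=k/a$. Then $\mathcal F_k$ can be partitioned into at most $\exp[8^q\Gamma(CK\Lambda(K))]$ sets of $L_q$ diameter at most $2qa$.*

**Proof:** Fix $0<\eta<1$, and let $q'$ be the conjugate exponent.

*Test functions.* Let $h\in\mathcal F_k-\mathcal F_k$ satisfy $\|h\|_q>\eta$. Put $u=h/\|h\|_q$ and $\phi=\operatorname{sgn}(u)|u|^{q/2}$. Then $\|\phi\|_2=1$ and
$$\int|\nabla(\phi|\phi|)|_1=q\int|u|^{q-1}|\nabla u|_1\le K_\eta:=2qk/\eta.$$
Hence $\phi$ is within $1/6$ of a center $\phi'$ of the cover of $\mathcal S_{K_\eta}$.

Put $s=2/q'\in[1,2)$ and $\psi_\phi=\operatorname{sgn}(\phi)|\phi|^s$. Then $\|\psi_\phi\|_{q'}=1$ and $\langle u,\psi_\phi\rangle=1$. The mean value theorem and Hölder's inequality give the usual estimate for this Mazur map:
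$$\|\psi_\phi-\psi_{\phi'}\|_{q'}\le s\|\phi-\phi'\|_2\,\|\max(|\phi|,|\phi'|)\|_2^{s-1}\le2\sqrt2/6<1/2.$$
We thus have a set $\Psi$ of unit vectors in $L_{q'}$, with $\ln(1+|\Psi|)\le\Gamma(CK_\eta\Lambda(K_\eta))$, such that every such $h$ satisfies $\langle h,\psi\rangle\ge\eta/2$ for some $\psi\in\Psi$.

*Halving the radius.* Fix $f_0\in\mathcal F_k$, and let $f\in\mathcal F_k$ satisfy $\|f-f_0\|_q\le2\eta$. Start with $\mathcal C_0=\mathcal F_k$. Given a compact convex set $\mathcal C_t$ containing $f$, let $f_t$ be its unique point nearest to $f_0$ in $L_q$. Stop if $\|f-f_t\|_q\le\eta$. Otherwise choose $\psi_t\in\Psi$ such that
$$\mathcal C_{t+1}=\{v\in\mathcal C_t:\langle v-f_t,\psi_t\rangle\ge\eta/2\}$$
contains $f$. Then $\|f_{t+1}-f_t\|_q\ge\eta/2$.

Clarkson's inequality states that $\|\frac{v+w}2\|_q^q+\|\frac{v-w}2\|_q^q\le\frac12(\|v\|_q^q+\|w\|_q^q)$. Since $(f_t+f_{t+1})/2\in\mathcal C_t$, it gives
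$$\|f_{t+1}-f_0\|_q^q\ge\|f_t-f_0\|_q^q+2(\eta/4)^q.$$
These distances never exceed $2\eta$, so the procedure stops within $8^q$ steps. The final point is determined by $f_0$ and the sequence $(\psi_t)$. Hence the ball of radius $2\eta$ in $\mathcal F_k$ is covered by $(1+|\Psi|)^{8^q}$ balls of radius $\eta$ with centers in $\mathcal F_k$.

*Iteration.* One ball of radius $1$ covers $\mathcal F_k$. Apply the halving step, from the largest radius down, at all $\eta=2^jqa<1$ with $j\ge0$. For these radii $K_\eta=2^{1-j}K$, and $\sum_jK_\eta\Lambda(K_\eta)\le CK\Lambda(K)$. Superadditivity of $\Gamma$ finishes the proof. □

For a probability measure $\nu$ on $Q$, let $p$ be the density of its absolutely continuous part. Put $\iota_\nu=\min\{N,1+\ln_+p\}$, with $\iota_\nu=N$ on a null set carrying the singular part.

**Lemma 2.5** *Let $0<a\le1$ and $K=k/a$. There is a partition of $\mathcal F_k$ into at most $\exp\Gamma(CK\Lambda(K))$ cells such that, for $f,f'$ in the same cell and every probability measure $\nu$ on $Q$,*
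$$\int(f-f')^2\,d\nu\le C\int\min\{1,a\iota_\nu\}^2\,d\nu. \tag{2.5}$$

**Proof:** Put $T=\min\{N,1/a\}$. Take the common refinement of the partitions of Lemma 2.4 for $q=2,4,8,\dots$ with $q\le2T$. We have $\sum_q8^q\le2\cdot64^T$ and $T\le\min\{N,K\}$. So (2.1) gives the required size.

If $\eta=aN<1$, refine once more by the classical construction of [10]. Divide $Q$ into $m^N$ equal cubes, where $m=\lceil k/\eta\rceil\le2K/N$, and record $\lfloor f/\eta\rfloor$ at their centers. Along a path through adjacent cubes, successive records differ by at most one. There are thus at most $(1+1/\eta)3^{m^N}\le\exp\Gamma(CK)$ records. Functions with the same record differ by at most $2\eta$ everywhere.

Within a cell, $h=f-f'$ now satisfies $\|h\|_\infty\le2aT$, and $\|h\|_q\le2qa$ for each chosen $q$. On $\{\iota_\nu\ge T\}$ we therefore have $|h|\le2\min\{1,a\iota_\nu\}$.

The rest of $Q$ is the union, over the chosen $q$, of the sets $A_q=\{q/2\le\iota_\nu<\min(q,T)\}$. On $A_q$ the measure $\nu$ has density at most $e^q$. Put $t=4eqa$. From $h^2\le t^2+t^{2-q}|h|^q$ we obtain
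$$\int_{A_q}h^2\,d\nu\le t^2\nu(A_q)+t^{2-q}e^q(2qa)^q=(4eqa)^2\,[\nu(A_q)+2^{-q}].$$
On $A_q$ we have $qa\le2\min\{1,a\iota_\nu\}$. The terms containing $2^{-q}$ sum to at most $Ca^2$, and $a\le\min\{1,a\iota_\nu\}$ everywhere. Summing over $q$ proves (2.5). □

## 3 Least Squares Estimator

Choose one function from each cell of Lemma 2.5. Let $\hat f_a$ minimize $\sum_{i=1}^n[X_i-f(Y_i)]^2$ over this list. The list depends only on $N$, $k$ and $a$.

For $1\le\alpha\le\infty$ and $1\le D\le N$, let $\mathcal P(\alpha,D)$ be the set of laws of $(X,Y)$ for which $g\in\mathcal F_k$ and $Y$ has a density $p$ satisfying
$$\big(E[\ln_+p(Y)]^\alpha\big)^{1/\alpha}\le D. \tag{3.1}$$
For $\alpha=\infty$ this means $p\le e^D$. For $\alpha=1$, the left side is within $1/e$ of the relative entropy $\int p\ln p$. Let $n^*$ be the least sample size for which some estimator satisfies (1.2) throughout $\mathcal P(\alpha,D)$.

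**Theorem 3.1** *Let $k\ge1$, $0<\epsilon\le1$ and $0<\delta\le1/8$. Put $\beta=\min\{\alpha,2\}$ and*
$$r=k\min\Big\{D\epsilon^{-1/\beta},\ D^{\beta/2}N^{1-\beta/2}\epsilon^{-1/2}\Big\}.$$

*(a) With $a=ck/r$, the estimator $\hat f_a$ satisfies (1.2) on $\mathcal P(\alpha,D)$ whenever*
$$n\ge\frac{\Gamma(Cr\Lambda(r))+C\ln(1/\delta)}\epsilon. \tag{3.2}$$
*For $D=N$ this holds with no condition on the law of $Y$.*

*(b) If $\epsilon\le2^{-15}$, then*
$$n^*\ge\frac{\Gamma(cr)+c\ln(1/\delta)}\epsilon. \tag{3.3}$$
*This holds even if $X$ is binary and $p$ is known.*

The factor $\Lambda(r)$ equals $1$ when $N\le r$. It is bounded when $N=O(r)$, and it never exceeds $1+\ln r$.

**Proof:** (a) Let $\iota=\iota_\nu(Y)$, where $\nu$ is the law of $Y$. By (3.1), $E\iota^\beta\le4D^\beta$. When $D=N$ this holds for every law. Moreover,
$$\min\{1,a\iota\}^2\le\min\{a^\beta,\ a^2N^{2-\beta}\}\,\iota^\beta.$$
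For $a=c_0k/r$ with $c_0\le1$, we have $a\le1$, and the definition of $r$ gives
$$E\min\{1,a\iota\}^2\le4c_0\epsilon. \tag{3.4}$$
By Lemma 2.5, the representative $f$ of the cell containing $g$ satisfies $I(f)-I(g)\le\epsilon/8$, provided $c_0$ is a small absolute constant. The logarithm of the list size is at most $\Gamma(Cr\Lambda(r))$. Lemma 2.1 now gives (a).

(b) *Parameters.* Put $\epsilon'=2^{15}\epsilon$. If $\alpha\ge2$, let $\ell=D$ and $w=1$. Otherwise let $\ell=\min\{N,D(\epsilon')^{-1/\alpha}\}$ and $w=(D/\ell)^\alpha$. In both cases $\epsilon'\le w\le1$ and $\ell w^{1/\alpha}=D$. Define
$$r'=k\ell\sqrt{w/\epsilon'},\qquad\tau=\tfrac1{16}\sqrt{\epsilon'/w},\qquad s=\frac{2\tau}k=\frac\ell{8r'}.$$
Here $r'$ is the value of $r$ at accuracy $\epsilon'$, so $r'\ge cr$. Also $r'\ge\ell\ge1$.

Choose integers $d,m$ and an alphabet $\mathcal A$ of functions as follows.

- If $r'\ge N$, take $d=N$, $m=\lfloor2r'/N\rfloor$ and $\mathcal A=\{-1,1\}$.
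- If $r'<N$, take $d=\lceil r'/2\rceil$, $m=2$ and $\mathcal A=\{\pm(2y_i-1):d<i\le N\}$.

In both cases,
$$ms\le1/4,\qquad4msd\le\ell,\qquad m^d\ln|\mathcal A|\ge c\,\Gamma(r'/4). \tag{3.5}$$
In the first case, the last inequality follows from $m\ge1+r'/(2N)\ge1.1(1+r'/(4N))$. In the second, it follows from $2^d\ge e^{r'/4}$ and $|\mathcal A|\ge2\lfloor N/2\rfloor\ge2$.

*The density.* Divide each of the first $d$ axes into $m$ equal intervals. This divides $Q$ into $m^d$ boxes. Let $\pi(y)$ be the least distance from any of $y_1,\dots,y_d$ to a multiple of $1/m$, and put $\chi=\min\{1,\pi/s\}$. By (3.5), the set $G=\{\chi=1\}$ has volume $v=(1-2ms)^d\ge e^{-\ell}$.

If $v\ge w/3$, take $p=1$. Otherwise take
$$p=1-\frac w2+\frac w{2v}1_G.$$
In the latter case $p\le e^\ell$ on $G$, $p<1$ outside $G$, and $P[Y\in G]\le w$. In both cases (3.1) holds, $p\ge1/2$, and $P[Y\in G]\ge w/3$. We can therefore choose $\tau'\le\tau$ with
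$$\Delta^2:=(\tau')^2E\chi(Y)^2=\epsilon'/768.$$

*The regression functions.* A word $\xi$ assigns a letter $\xi_B\in\mathcal A$ to each box $B$. Put
$$g_\xi(y)=\tfrac12+\tau'\chi(y)\xi_B(y)\qquad(y\in B).$$
This function is continuous across the boxes and takes values in $[7/16,9/16]$. Its Lipschitz constant is at most $\tau/s+2\tau\le k$. Given $Y$, let $X$ be Bernoulli with mean $g_\xi(Y)$.

The Gilbert-Varshamov bound provides $M\ge2$ words, with $\ln M\ge cm^d\ln|\mathcal A|$, any two of which differ on at least a quarter of the boxes. All boxes contribute equally to $E\chi(Y)^2$. The coordinates after the $d$-th are uniform and independent of the first $d$, and distinct letters have squared $L_2$ distance at least $2/3$. Hence distinct words satisfy
$$4\epsilon<\Delta^2/6\le E[g_\xi(Y)-g_{\xi'}(Y)]^2\le4\Delta^2.$$
The relative entropy between the corresponding laws of one observation is therefore at most $C\epsilon$.

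An estimator satisfying (1.2) identifies the word with error probability at most $\delta$. Fano's inequality and the Bretagnolle-Huber two-point inequality [16] give
$$Cn\epsilon+\ln2\ge(1-\delta)\ln M,\qquad2\delta\ge\tfrac12e^{-Cn\epsilon}.$$
Since $\delta\le1/8$, together they imply $n\epsilon\ge c[\ln M+\ln(1/\delta)]$. Now (3.5) proves (3.3). □

We next return to the hypotheses of [14], and we also allow the regression function to lie outside the class.

**Corollary 3.1** *(i) Suppose $g\in\mathcal F_k$ and $p$ is $k$-Lipschitz. Then (3.2) suffices with $r=k\min\{N,1+\ln k\}/\sqrt\epsilon$, with no lower bound on $p$. For $\epsilon\le2^{-15}$, the bound (3.3) with $r=k/\sqrt\epsilon$ is necessary already for $p=1$.*

*(ii) Assume only (3.1), with $g$ arbitrary. Fix $f^*\in\mathcal F_k$ and put $\epsilon^*=I(f^*)-I(g)$. Under (3.2), $P[I(\hat f_a)-I(f^*)>\epsilon+\epsilon^*]\le\delta$.*

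**Proof:** (i) The density is at most $1$ at some point, so $p\le1+k\le ek$. Apply part (a) with $\alpha=\infty$. In part (b) with $\alpha=\infty$ and $D=1$, we have $v\ge1/e>w/3$, so the construction uses $p=1$.

(ii) The representative $f$ of the cell containing $f^*$ satisfies
$$I(f)-I(g)\le\tfrac32\epsilon^*+3E[f(Y)-f^*(Y)]^2\le\tfrac32\epsilon^*+\tfrac38\epsilon.$$
Lemma 2.1 then gives $I(\hat f_a)-I(g)\le2\epsilon^*+\epsilon$. □

Table 1 lists the principal cases. In each row, (3.2) is a sufficient sample size.

| condition on $Y$ | index $r$ |
|---|---|
| none | $kN/\sqrt\epsilon$ |
| (3.1) with $\alpha=1$ (relative entropy) | $k\min\{D/\epsilon,\sqrt{DN/\epsilon}\}$ |
| (3.1) with $\alpha\ge2$, for example $p\le e^D$ | $kD/\sqrt\epsilon$ |
| hypotheses of [14] | $k\min\{N,1+\ln k\}/\sqrt\epsilon$ |

Table 1: The index that governs the sample size when $g\in\mathcal F_k$.

## 4 Implementation for Unknown Sensor Densities

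Informative sensors can make $Y$ far from uniform even when their errors are independent. A preliminary estimate of each sensor's distribution removes this effect.

Let $p(y|x)$ be the joint conditional density of the outputs. Let $p_j(\cdot|x)$ and $F_j(\cdot|x)$ be the conditional density and distribution function of sensor $j$. Fix $0<\mu\le1$ and $L\ge1$. For all $j$, and all $x,x'$ in a set carrying the law of $X$, assume
$$p_j(\cdot|x)\ge\mu\ \text{ on }[0,1],\qquad\sup_t|F_j(t|x)-F_j(t|x')|\le L|x-x'|. \tag{4.1}$$
We measure the dependence of the errors by their conditional total correlation, and assume
$$E\ln\frac{p(Y|X)}{\prod_jp_j(Y^{(j)}|X)}\le D,\qquad1\le D\le N. \tag{4.2}$$
None of the densities is known, and the law of $X$ is arbitrary.

**Theorem 4.1** *Let $k,\epsilon,\delta$ be as in Theorem 3.1, and put $r=(k/\mu)\min\{D/\epsilon,\sqrt{DN/\epsilon}\}$. There is an estimator that satisfies (1.2) for all laws with $g\in\mathcal F_k$, (4.1) and (4.2), whenever*
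$$n\ge\frac{CLr}\epsilon\left[\Gamma(Cr\Lambda(r))+r^2\ln\frac{2NLr}\delta\right].$$
*If $\mu\le1/3$, $D\ge2$ and $\epsilon\le2^{-15}$, then every such estimator needs $n\ge[\Gamma(c\mu r)+c\ln(1/\delta)]/\epsilon$.*

**Proof:** Let $c_0$ be a small absolute constant, and put $\rho=c_0\mu\sqrt\epsilon/k$. Divide $[0,1]$ into $M=\lceil L/\rho\rceil$ equal bins. Then $1/\rho\le Cr$ and $M\le CLr$. Split the sample into two halves.

*First step.* Call a bin full if it contains at least $n_0=\lceil\rho^{-2}\ln(8MN/\delta)\rceil$ inputs from the first half. That half has at least $8Mn_0/(c_0\epsilon)$ observations. By Chernoff's inequality, every bin of probability at least $c_0\epsilon/M$ is full, except with probability $\delta/4$. The bins that are not full then have total probability at most $c_0\epsilon$.

For each full bin $B$ and each sensor $j$, form the empirical distribution function of the outputs. The Dvoretzky-Kiefer-Wolfowitz inequality [11] bounds the probability of a uniform deviation above $\rho$ by $2e^{-2n_0\rho^2}$. Apply it conditionally on the bin memberships. Except with probability $\delta/4$, all these functions are within $\rho$ of the true distribution functions given $X\in B$. We work on these two events.

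Choose a distribution function $\tilde F_{jB}$ on $[0,1]$, with density at least $\mu$, within $2\rho$ of the empirical one. Such a function exists, and it can be selected from a fixed countable dense family. By (4.1), it is within $4\rho$ of $F_j(\cdot|x)$ for $x\in B$.

The map $V_B(u)=(\tilde F_{jB}^{-1}(u_j))_{j\le N}$ is $1/\mu$-Lipschitz in the maximum norm. Put $U_j=F_j(Y^{(j)}|X)$. When $X\in B$,
$$\max_j|Y^{(j)}-V_B(U)_j|\le4\rho/\mu. \tag{4.3}$$

*Second step.* Apply Lemma 2.5 to $\mathcal F_{k/\mu}$ with $a=c_0k/(\mu r)$. Call $f,f'\in\mathcal F_k$ equivalent if $f\circ V_B$ and $f'\circ V_B$ lie in the same cell for every full bin $B$. The logarithm of the number of classes is at most $M\Gamma(Cr\Lambda(r))$. Choose one function from each class, and apply least squares on the second half of the sample.

Let $\nu_x$ be the law of $U$ given $X=x$. Its density at $U$ equals the ratio in (4.2). The negative part of the logarithm of that ratio has mean at most $1/e$. Hence $\iota=\iota_{\nu_X}(U)$ satisfies $E\iota\le3D$, and (3.4) holds with $\beta=1$.

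Let $f$ be the representative equivalent to $g$. Apply (2.5) to each $\nu_x$ and use (4.3). This gives
$$E[f(Y)-g(Y)]^2\le c_0\epsilon+2(8k\rho/\mu)^2+CE\min\{1,a\iota\}^2\le\epsilon/8$$
when $c_0$ is small. Lemma 2.1 with confidence parameter $\delta/2$, applied conditionally on the first half, completes the upper bound.

*Lower bound.* Use the laws from the proof of Theorem 3.1(b), with $\alpha=1$ and with $D/2$ in place of $D$. They satisfy $7/9\le p(y|x)/p(y)\le9/7$ and $p\ge1/2$. Thus $p_j\ge1/3$. The second condition in (4.1) holds because $X\in\{0,1\}$.

Each $E\ln p_j(Y^{(j)}|X)$ is nonnegative. The left side of (4.2) is therefore at most $E\ln p(Y|X)\le D/2+\ln(9/7)\le D$. Now (3.3) applies. □

In the following examples, $k,\mu,L,\epsilon,\delta$ are fixed, $g\in\mathcal F_k$, and (4.1) holds.

**Example 1:** *Bounded Dependence.* Suppose $p(y|x)\le A\prod_jp_j(y_j|x)$ with $A$ independent of $N$. This includes independent errors. Then $D$ is bounded, and $O(\log N)$ examples suffice, although all $N$ sensor densities are unknown. □

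**Example 2:** *Growing Dependence.* Suppose $\mu\le1/3$, $\epsilon\le2^{-15}$ and $2\le D\le N$, with $D$ depending on $N$. Then $r$ is of order $D$. Since $r\Lambda(r)\le r(1+\ln_+(N/r))$, the optimal sample size under (4.2) is $e^{o(N)}$ if and only if $D=o(N)$. □

## 5 Conclusions

For regression functions that are Lipschitz in the maximum norm, the sample size for fusion is governed by one index that combines smoothness, accuracy and dependence. The bounds run from logarithmic growth in $N$, which holds under the hypotheses of [14], to the classical exponential growth for unrestricted distributions.

Two questions are not settled here. First, when $N$ is much larger than $r$, the exponents in our upper and lower bounds differ by the factor $\Lambda(r)$. It enters only through Lemma 2.3. Second, our estimators search large finite lists, and the computation needed to attain these sample sizes remains to be determined.
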